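# The storage capacity of the recursive deterministic perceptron and of perceptron trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

The specialized algorithm for the recursive deterministic perceptron grows a network by repeatedly selecting patterns of one class which are linearly separable from the remaining patterns. Its authors proposed selecting as many patterns as possible, and left open whether this gives a smallest network. We prove that it does, asymptotically, on random patterns, and we determine the size of the network. Take $n$ Gaussian patterns in $\mathbb R^d$, with $n/d\to\infty$ and $n$ polynomial in $d$. With probability tending to one, the maximum cardinality strategy learns *every* dichotomy with at most $(2+o(1))\,n/(d\log_2\ln(n/d))$ neurons. For almost every dichotomy, no other selection strategy, and no perceptron tree, does asymptotically better. Thus $K$ neurons store $(\frac12+o(1))Kd\log_2\ln K$ patterns. Intersections of $K$ halfspaces have the same capacity, and the size of the network is also determined for $m$ classes of any sizes. The lower bound on the size holds for every log-concave input distribution, and yields generalization bounds with $\ln\ln K$ in place of $\ln K$. Without randomness, the maximum cardinality strategy can need $\Omega(n)$ neurons where three suffice.

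*Keywords:* Growing methods; Linear separability; Log-concave distributions; Perceptron trees; Recursive deterministic perceptron; Storage capacity

## 1. Introduction

A growing method for neural networks usually comes with a proof that it stops, but with little information on the size of the network it builds. We determine this size for the specialized algorithm of Tajine and Elizondo (1998), which builds a recursive deterministic perceptron (RDP). At each step this algorithm selects patterns of one class which are linearly separable (LS) from the other unselected patterns, and adds a neuron to recognize them. Tajine and Elizondo choose a subset of maximum cardinality and prove that the corresponding decision problem is NP-complete. They leave the optimality of this strategy open, and they ask for lower bounds on the size of the network.

We study these questions on random patterns, the usual setting for measuring storage capacity. Our main result is that a network of $K$ neurons built with this strategy stores

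$$\left(\tfrac12+o(1)\right)Kd\,\log_2\ln K$$

Gaussian patterns of $\mathbb R^d$, and that no method which splits the input space recursively by $K$ hyperplanes stores more.

An informal calculation shows where the double logarithm comes from. A halfspace of Gaussian measure $1/K$ lies at distance about $\sqrt{2\ln K}$ from the origin. Its contents change appreciably when it is turned by an angle of order $1/\sqrt{\ln K}$. There are thus about $(\ln K)^{d/2}$ essentially different halfspaces of this measure. One which holds $k$ patterns is pure with probability about $2^{-k}$, and this suggests $k\approx\frac d2\log_2\ln K$. The calculation concerns only the first step. Later steps work in a region shaped by the algorithm, and on labels which it has already examined. Our proofs therefore give estimates valid in every region and for every labelling.

Cover (1965) showed that one perceptron stores two patterns per weight. Baum (1988) built networks of about $n/d$ neurons for patterns in general position, that is, with one pattern per weight. Mitchison and Durbin (1989) obtained an upper bound of about $\log_2K$ patterns per weight for $K$ hidden neurons. This raised the question of where the growing methods lie between these bounds.

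Biehl and Opper (1991) studied this question for the tilinglike algorithm by the replica method. Further calculations were made by West and Saad (1998) and by Buhot and Gordon (2000a, b), who expect a power of $\ln K$ per weight for that algorithm. These calculations are not rigorous. The capacity found here is also unbounded, but it is smaller than every power of $\ln K$.

The selection of one-class subsets also underlies the sequential learning of Marchand et al. (1990). Perceptron trees were grown by Golea and Marchand (1990) and by Sirat and Nadal (1990). The known counting bounds for such classifiers are of order $Kd\ln K$ (see Anthony, 1994–2004 work summarized in Anthony, 2004). For arbitrary patterns this order is best possible, even for intersections of halfspaces (Csikós et al., 2019). We lower it to $Kd\ln\ln K$ for all log-concave distributions.

The closest rigorous result is that of Montanari et al. (2024) on the perceptron with negative margin. In our terms, they show that the largest halfspace avoiding $n$ Gaussian points has measure about $\frac d{2n}\ln\ln(n/d)$. This describes one halfspace and one fixed set of points. A growing method requires a statement which holds for exponentially many sets at once.

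Section 2 contains definitions and the results quoted from the literature. Section 3 gives the lower bound on the size of the network, and Section 4 the analysis of the maximum cardinality strategy. Section 5 applies them to capacity and generalization, and Section 6 discusses what remains open. All proofs are in Appendix A.

## 2. Background

### 2.1. Preliminaries

The patterns are $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$, with $d\ge2$, and we identify a pattern with its index. A *labelling* $y$ assigns each pattern to one of $m$ classes. If the classes have sizes $n_1,\dots,n_m$, we put

$$\operatorname{Ent}(y)=\sum_j\frac{n_j}{n}\ln\frac n{n_j},\qquad L=\ln\frac nd,\qquad \Lambda=\frac{2n}{d\ln L}.$$

The Euclidean norm is $\|\cdot\|$, and $|E|$ is the cardinality of $E$. The standard normal density is $\varphi$, and $Q(t)=\int_t^\infty\varphi$. *Gaussian patterns* are independent with law $N(0,I_d)$.

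A distribution is *log-concave* if it has a density whose logarithm is concave. Gaussian distributions and uniform distributions on convex bodies are examples. A distribution is *isotropic* if it has mean zero and identity covariance.

The letters $c,C$ denote positive absolute constants, which may change from line to line. Limits are taken as $d\to\infty$, with $m$ fixed.

### 2.2. Some definitions and properties

#### 2.2.1. Selection strategies and perceptron trees

Two finite sets are LS if some affine function is positive on the first and negative on the second.

**Definition 1.** *A nonempty subset $Z$ of a set $P$ of patterns is admissible in $P$ if it lies in one class and is LS from $P\setminus Z$. A peeling of length $T$ is a partition $Z_1,\dots,Z_T$ of the patterns in which each $Z_j$ is admissible in $Z_j\cup\dots\cup Z_T$. It is greedy if each $Z_j$ has maximum cardinality among the admissible subsets of its own class.*

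The maximum cardinality strategy produces a greedy peeling, however ties are broken.

**Definition 2.** *A perceptron tree is a binary decision tree whose internal nodes test whether an affine function of the input is positive, and whose leaves carry classes. Its size is its number of internal nodes. We write $N_K$ for the number of labellings of the patterns computed by trees of size at most $K$.*

The specialized algorithms for 2 and $m$ classes (Tajine and Elizondo, 1998, Tables 2 and 5) append the output of each new neuron to every pattern. They select a one-class subset of the unselected patterns which is LS from all other augmented patterns, and they finish with one output neuron. The next proposition describes them in the original space.

**Proposition 3.** *The subsets which these algorithms may select are exactly those admissible in the set of unselected patterns. Suppose that a run gives a RDP with $h$ neurons. Then $h\le T+1$ for any peeling of length $T$ which continues its selections, and the labelling is computed by a perceptron tree of size at most $h+m-2$.*

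#### 2.2.2. Two results from convex geometry

**Proposition 4.** (Klartag and Lehec, 2025; Paouris, 2006) *Let $f$ be an isotropic log-concave density on $\mathbb R^d$. Then $f\le C^d$. For $2\le r\le d$, the convex body $D_r$ with support function $(\int|\mathbf w^{\rm T}\mathbf x|^rf(\mathbf x)\,d\mathbf x)^{1/r}$ has volume at most $(Cr/d)^{d/2}$.*

The passage from convex bodies to densities is explained in Brazitikos et al. (2014). Both statements are elementary for the Gaussian density.

**Proposition 5.** (Garnaev and Gluskin, 1984; see Foucart and Rauhut, 2013, Chapter 10) *For $n\ge2d$ Gaussian patterns, the following holds with probability tending to one. For every $\mathbf v\in\mathbb R^n$ there exists $\mathbf z\in\mathbb R^d$ such that*

$$\max_i|\mathbf z^{\rm T}\mathbf x_i-v_i|\le C\sqrt{L/d}\,\|\mathbf v\|.$$

This is the dual form of the inequality $\|\mathbf a\|\le C\sqrt{L/d}\sum|a_i|$, valid for all $\mathbf a$ with $\sum a_i\mathbf x_i=0$.

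## 3. A lower bound for every selection strategy

### 3.1. Hyperplanes which cut off a small mass

**Notation.** Let $\mu$ be a log-concave distribution and $A$ a Borel set. Almost every $d$-tuple of points spans a hyperplane, which bounds two open halfspaces. For a family $\mathcal H$ of halfspaces, let $\nu_A(\mathcal H)$ be the integral over $A^d$, with respect to $\mu^{\otimes d}$, of the number of these two which belong to $\mathcal H$.

**Proposition 6.** *For every Borel set $A$ and every $\varepsilon\in[e^{-d},1]$,*

$$\nu_A\{H:\mu(A\cap H)<\varepsilon\}\le\left(C\varepsilon\sqrt{\ln(e/\varepsilon)}\right)^d.$$

The bound does not depend on $A$, so earlier neurons cannot prepare a region with many more small cuts. The proof uses Dupin's classical formula for the curvature of the surface of buoyancy of a floating body (see Huang et al., 2019, for a modern study of this surface).

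### 3.2. The number of labellings

**Theorem 7.** *Let the patterns be independent with a common log-concave distribution. If $2\le K\le e^d$ and $n\ge Kd$, then*

$$\mathbb E N_K\le\left(Cm^3\,\frac n{Kd}\,\sqrt{\ln K}\right)^{Kd}.$$

**Theorem 8.** *Let the patterns be as in Theorem 7, with $n/d\to\infty$ and $n\le de^d$. Independently of them, choose $y$ uniformly among the labellings with prescribed class sizes. For every fixed $\eta>0$, with probability tending to one, every perceptron tree computing $y$ has size at least $(\operatorname{Ent}(y)-\eta)\Lambda$.*

By Proposition 3, the same asymptotic bound holds for the specialized algorithms under any selection strategy, including one which searches all peelings.

## 4. The maximum cardinality strategy

### 4.1. Gaussian patterns

In this subsection the patterns are Gaussian, $n/d\to\infty$, and $n\le d^{\beta}$ for some fixed $\beta$.

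**Theorem 9.** *Fix $0<\eta<1/10$. With probability tending to one, the following holds for all sets of patterns $R\subseteq P$ with $|R|\ge n/L^2$. Put $\rho=\min(|R|/|P|,\,1-\eta)$. Then there is a set $Z\subseteq R$, LS from $P\setminus Z$, with*

$$|Z|\ge(1-7\eta)\,\frac{d\ln L}{2\ln(1/\rho)}.$$

The proof starts with a second moment calculation, as in Montanari et al. (2024). Its weights are chosen to cancel a linear term, following an idea of Achlioptas and Peres (2004). The solutions so obtained point in many nearly orthogonal directions, and this makes the probability of failure small enough for a union bound over labellings. The use of orthogonal solutions to strengthen concentration comes from spin glass theory (Subag, 2024; Huang and Sellke, 2023).

**Theorem 10.** *Fix $\eta>0$. With probability tending to one, for every labelling $y$, every greedy peeling has length at most $(\operatorname{Ent}(y)+\eta)\Lambda$.*

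**Remarks:**

- The labelling in Theorem 10 may be chosen after seeing the patterns.
- For a random labelling with entropy bounded away from zero, Theorems 8 and 10 match. The maximum cardinality strategy then uses $(1+o(1))\operatorname{Ent}(y)\Lambda$ neurons, and is asymptotically optimal among all selection strategies and all perceptron trees.

### 4.2. Example

The following problem in $\mathbb R^3$ shows that some hypothesis on the patterns is needed. Let $N\ge6$ be even, and let $\mathbf v_1,\dots,\mathbf v_N$ be the vertices of a regular polygon centred at the origin of the horizontal plane. Put $\mathbf e=(0,0,1)$ and $\mathbf c_j=(\mathbf v_j+\mathbf v_{j+1})/2$, with indices modulo $N$.

The class $Y$ consists of $\mathbf e$ and the $\mathbf v_j$. The class $X$ consists of $-\mathbf e$ and the clusters

$$C_j=\{\mathbf c_j+\varepsilon\mathbf e\}\quad(j\text{ odd}),\qquad C_j=\{\mathbf c_j+i\varepsilon\mathbf e:1\le i\le6\}\quad(j\text{ even}).$$

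There are $n=9N/2+2$ patterns.

**Proposition 11.** *If $\varepsilon>0$ is small enough, the specialized algorithm can separate $X$ and $Y$ with three neurons, but the maximum cardinality strategy uses more than $(n-2)/9$.*

## 5. Applications

### 5.1. Storage capacity

**Corollary 12.** *Let $K\to\infty$ be at most polynomial in $d$. Take $n=\lfloor aKd\log_2\ln K\rfloor$ Gaussian patterns, with $a>0$ fixed. The following hold with probability tending to one.*

1. *If $a<1/2$, the maximum cardinality strategy learns every dichotomy with at most $K$ neurons. Every dichotomy is also computed by an intersection of at most $K$ halfspaces.*
2. *If $a>1/2$, a uniformly random dichotomy is computed by no perceptron tree of size at most $K$.*

An intersection of $K$ halfspaces is a perceptron tree of size $K$. The three architectures therefore have the same capacity to leading order.

### 5.2. Generalization

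**Corollary 13.** *Draw $n$ independent labelled patterns from a distribution whose input marginal is log-concave. With probability at least $1-\delta$, for all $K$ with $2\le K\le\min(n/d,e^d)$, every perceptron tree of size $K$ which fits the sample has probability of error at most*

$$\frac4n\left(Kd\,\ln\frac{Cm^3n\sqrt{\ln K}}{Kd}+\ln\frac4\delta\right).$$

A large constant multiple of $Kd\ln\ln K$ patterns thus guarantees a small error. For Gaussian patterns, Corollary 12 shows that a small constant multiple does not, since even random labels can then be fitted.

## 6. Discussion and concluding remarks

On Gaussian patterns, the maximum cardinality strategy stores about $\frac d2\log_2\ln(n/d)$ bits of the labelling per neuron, and no recursive partition by hyperplanes stores more. Looking ahead, or replacing the chain of selections by a tree, gains nothing to leading order. The gain over Baum's construction is unbounded, but it is far below the factor $\log_2K$ allowed by the bound of Mitchison and Durbin.

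The results are asymptotic, and the error terms decrease too slowly to give numerical predictions for small networks. The lower bound does not apply to the general algorithm of Tajine and Elizondo, in which the selected subsets may mix classes and overlap.

The following problems remain open:

- Decide whether a selection strategy running in polynomial time can store an unbounded number of patterns per weight.
- Extend Theorem 10 to other distributions and to much larger values of $n$.
- Decide whether the tilinglike algorithm, which is not a recursive partition, also obeys a double logarithmic law.

## Appendix A

**Proof of Proposition 3:**

All unselected patterns have the same added components. On them, an affine function of the augmented vector is an affine function on $\mathbb R^d$. Hence a selected subset is admissible.

Conversely, let $\ell$ be an affine function which is positive on an admissible set $Z$ and negative on the other unselected patterns. The component added for an earlier subset takes one value on that subset and another value on all other patterns. The indicator of that subset is therefore affine in the augmented vector. Subtracting large multiples of these indicators makes $\ell$ negative on every pattern outside $Z$.

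There are $h-1\le T$ selections, and they give a chain of $h-1$ tests. The output neuron divides the unselected patterns by at most $m-1$ parallel hyperplanes, which complete the tree. □

**Proof of Proposition 6:**

By affine invariance we may assume that $\mu$ is isotropic, with density $f$. For $0\le g\le f$, write $g(H)=\int_Hg$, and define $\nu_g$ like $\nu_A$ with $g$ in place of $f1_A$.

If $g_j\to g$ in $L^1$, then $\nu_{g_j}\to\nu_g$ in total variation and $g_j(H)\to g(H)$ uniformly. Thus

$$\nu_g\{g(H)<\varepsilon\}\le\liminf_j\nu_{g_j}\{g_j(H)<\varepsilon\}.$$

Since $f$ is continuous inside its support, it suffices to bound the left side for continuous $g$ with compact support. We do this in three steps.

*1. An integral formula.* Let $H=\{\mathbf w^{\rm T}\mathbf x>t\}$ with $\|\mathbf w\|=1$, and let $a$ be the integral of $g$ over the hyperplane $\partial H$. When $a>0$, let $\mathbf c$ and $\Sigma$ be the mean and covariance of the density $g/a$ on $\partial H$. We regard $\Sigma$ as an operator on $\mathbf w^\perp$.

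By the Blaschke–Petkantschin formula (Schneider and Weil, 2008, Theorem 7.2.7), $\nu_g$ has density $a^d\,\mathbb EV$ with respect to $d\mathbf w\,dt$. Here $d\mathbf w$ is surface measure on the sphere, and

$$V=|\det(\mathbf z_2-\mathbf z_1,\dots,\mathbf z_d-\mathbf z_1)|$$

for independent points $\mathbf z_i$ with density $g/a$. Expanding the determinant of the vectors $(1,\mathbf z_i)$ gives $\mathbb EV^2=d!\det\Sigma$. Substituting $s=g(H)$, for which $ds=-a\,dt$, we obtain

$$\nu_g\{g(H)<\varepsilon\}\le\sqrt{d!}\int_0^\varepsilon\!\!\int_{U_s}a^{d-1}\sqrt{\det\Sigma}\;d\mathbf w\,ds.\tag{1}$$

Here $U_s$ is the set of directions for which some $t$ has $g(H)=s$ and $a>0$. This $t$ is unique. By the implicit function theorem, $U_s$ is open and $t$ is a $C^1$ function of $\mathbf w$.

*2. The surface of buoyancy.* Fix $s<\varepsilon$ and put $r=\max(2,\ln(1/\varepsilon))\le d$. The set

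$$M_s=\left\{\int\mathbf x\,\psi g:\ 0\le\psi\le1,\ \int\psi g=s\right\}$$

is convex. By Hölder's inequality it lies in $\varepsilon^{1-1/r}D_r\subseteq e\varepsilon D_r$.

For $\mathbf w\in U_s$, put $\mathbf b(\mathbf w)=\int_H\mathbf xg$. The functional $\mathbf w^{\rm T}\int\mathbf x\psi g$ is maximized exactly when $\psi=1_H$ almost everywhere on $\{g>0\}$. Hence $\mathbf b(\mathbf w)\in\partial M_s$. Since $\partial H$ meets the open set $\{g>0\}$, it also follows that $\mathbf b$ is injective.

Differentiating $g(H)=s$ gives $dt=\mathbf c^{\rm T}d\mathbf w$. Therefore

$$d\mathbf b=\int_{\partial H}\mathbf x\,(\mathbf x-\mathbf c)^{\rm T}d\mathbf w\;g=a\Sigma\,d\mathbf w.$$

By the area formula, $\int_{U_s}a^{d-1}\det\Sigma\,d\mathbf w$ is at most the surface area of $M_s$, and so at most that of $e\varepsilon D_r$. The body $D_r$ contains the unit ball $D_2$, so its surface area is at most $d$ times its volume. Proposition 4 gives

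$$\int_{U_s}a^{d-1}\det\Sigma\;d\mathbf w\le\varepsilon^{d-1}(Cr/d)^{d/2}.\tag{2}$$

*3. Removing the square root.* By Proposition 4, the density $g/a$ is at most $C^d/a$, so its entropy is at least $\ln(a/C^d)$. Its entropy is at most that of a Gaussian with the same covariance, namely $\frac12\ln((2\pi e)^{d-1}\det\Sigma)$. Hence $\sqrt{\det\Sigma}\ge aC^{-d}$.

We use this when $a\ge\varepsilon$, and we use $\sqrt{\det\Sigma}\le1+\det\Sigma$ when $a<\varepsilon$. In both cases

$$a^{d-1}\sqrt{\det\Sigma}\le\varepsilon^{d-1}+C^d\varepsilon^{-1}a^{d-1}\det\Sigma.$$

The sphere has area at most $(C/d)^{d/2}$, and $d!\le d^d$. By (2), the right side of (1) is at most $C^dr^{d/2}\varepsilon^{d-1}$. Since $\varepsilon^{-1}\le e^d$, the proposition follows. □

**Proof of Theorem 7:**

Almost surely the patterns are in general position. We first put each tree in a normal form, and then count the normal forms.

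*1. Normal form.* We work down from the root. Let $P$ be the set of patterns passed to a node. If $|P|\le d$, we make the node a leaf and record the labels of $P$.

Otherwise, if the node is internal, consider the affine functions which are nonnegative on the part of $P$ passing its test and nonpositive on the rest of $P$. They form a nonzero pointed polyhedral cone. A function on an extreme ray of this cone vanishes at exactly $d$ patterns of $P$, which we call *pivots*. We use this function as the new test, record the labels of the pivots, and pass on only the other patterns. These go to the same children as before.

A *skeleton* consists of the shape of the resulting tree, its pivot sets and the orientations of its hyperplanes. Each node $v$ has an open cell $A_v$, determined by its ancestors. The pivots of $v$ lie in $A_v$, and the pivot sets are disjoint. A skeleton accounts for at most $m^{Kd}m^{(K+1)d}\le m^{3Kd}$ labellings, and there are at most $4^{K+1}$ shapes.

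*2. Counting skeletons.* Fix a shape with $J\le K$ internal nodes. Give each leaf $\lambda$ the weight $b_\lambda=\lfloor K\mu(A_\lambda)\rfloor+1$. These positive integers have sum at most $2K+1$, so there are at most $2^{2K+1}$ possible weight vectors. Fix one.

The weight of a node is the sum of the weights of the leaves below it. For an internal node $v$, let $b'_v\le K$ be the smaller of the weights of its two children. The cell of that child has mass less than $b'_v/K$.

There are at most $(en/d)^{Jd}$ choices for the indices of the pivots. For each choice, we integrate over the pivots from the leaves upward, summing over orientations and applying Proposition 6 at each node. The expected number of skeletons with this shape and these weights is at most

$$\left(\frac{Cn\sqrt{\ln K}}{Kd}\right)^{Jd}\Big(\prod_vb'_v\Big)^d.$$

A tree of total weight $B$ has $\prod b'_v\le2^{B-1}/B$. This holds for a single leaf. If the two subtrees have weights $B_0\le B_1$, induction bounds the product by

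$$B_0\,\frac{2^{B_0-1}}{B_0}\,\frac{2^{B_1-1}}{B_1}=\frac{2^{B-2}}{B_1}\le\frac{2^{B-1}}B.$$

Thus $\prod b'_v\le4^K$. Since $n\ge Kd$, we may replace $J$ by $K$. Summing over shapes and weight vectors proves the theorem. □

**Proof of Theorem 8:**

We may assume $\operatorname{Ent}(y)>\eta$. Put $K=\lfloor(\operatorname{Ent}(y)-\eta/2)\Lambda\rfloor$. For large $d$ we have $2\le K\le n/d$ and $n/(Kd)=O(\ln L)$. By Theorem 7,

$$\ln\mathbb EN_K\le Kd\left(\tfrac12\ln L+O(\ln\ln L)\right)\le(\operatorname{Ent}(y)-\eta/2+o(1))\,n.$$

There are at least $(n+1)^{-m}e^{n\operatorname{Ent}(y)}$ labellings with the prescribed class sizes. Hence $y$ is computed by a tree of size at most $K$ with probability at most $e^{-(\eta/2-o(1))n}$. □

**Proof of Theorem 9:**

Put

$$\theta=L^{1/2-\eta},\qquad\kappa=(1-3\eta)\,d\ln\theta,\qquad k=\frac{\kappa}{\ln(1/\rho)}.$$

We only need $L^{-2}\le\rho\le1-\eta$, and then $d/8\le k\le(d\ln L)/\eta$. Since $L=O(\ln d)$, we have $\theta^2=o(\ln d)$. Also $e^{-\theta^\eta/4}$ tends to zero faster than any power of $1/L$. All estimates below hold for large $d$, uniformly in everything except $\eta$ and $\beta$.

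For $t\ge0$ we have $t\le\varphi(t)/Q(t)\le t+1$. Hence

$$e^{-(t'-t)(t'+1)}\le Q(t')/Q(t)\le e^{-(t'^2-t^2)/2}\qquad(0\le t\le t').\tag{3}$$

The proof has four parts. The first two treat fixed sets of patterns, each pattern having its own threshold. The last two pass to all sets $R\subseteq P$.

*1. Many good directions.* Let $R'$ and $B'$ be disjoint finite index sets. Let thresholds $\theta_i\in[\theta,8\theta]$ be given, such that the numbers $p_i=Q(\theta_i)$ satisfy

$$(1-\eta)\rho k\le\sum_{R'}p_i\le(1+\eta)\rho k,\qquad\sum_{B'}p_i\le(1+\eta)(1-\rho)k.\tag{4}$$

Let the $\mathbf g_i$ be independent standard Gaussian vectors in $\mathbb R^{d-1}$. Call a unit vector $\mathbf w$ *good* if

- $\mathbf w^{\rm T}\mathbf g_i\le\theta_i$ for all $i\in B'$, and
- $\mathbf w^{\rm T}\mathbf g_i\ge\theta_i+1/L$ for at least $(1-2\eta)k$ indices of $R'$.

We claim that, with probability at least $c$, there is a probability measure $\pi$ on the good vectors such that

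$$\iint(\mathbf w^{\rm T}\mathbf w')^2\,d\pi\,d\pi\le C/d.\tag{5}$$

Let $\gamma$ be a standard normal variable. Put

$$h_i(t)=1_{\{t>\theta_i\}}-(a_i+b_it)1_{\{|t|\le1\}},$$

with $a_i,b_i>0$ chosen so that $\mathbb Eh_i(\gamma)=\mathbb E\gamma h_i(\gamma)=0$. Then $a_i+b_i\le C\theta p_i$. Let $\lambda_i=1/\rho-1$ on $R'$ and $\lambda_i=-1$ on $B'$. Since $|\lambda_i|\le L^2$,

$$\max_i|\lambda_i|(a_i+b_i)=o(1),\qquad\sum_i\lambda_i^2(a_i+b_i)^2=o(d).\tag{6}$$

Thus $f_i=1+\lambda_ih_i$ is a probability density with respect to the normal law. Beyond $\theta_i$ it equals $1/\rho$ for $i\in R'$, and $0$ for $i\in B'$. Define

$$W(\mathbf w)=\prod_if_i(\mathbf w^{\rm T}\mathbf g_i).$$

Fix $\mathbf w$, and reweight the law of the $\mathbf g_i$ by $W(\mathbf w)$. Under the new law the projections are independent, and no index of $B'$ exceeds its threshold. By (3) and (4), the number of indices of $R'$ beyond $\theta_i+1/L$ has mean at least $(1-\eta-o(1))k$ and variance at most $2k$.

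By (4) and (6), the mean of $\ln W(\mathbf w)$ under the new law is

$$\sum_i\mathbb E(f_i\ln f_i-f_i+1)(\gamma)\le(1+\eta)k\left[\left(\ln\tfrac1\rho-1+\rho\right)+(1-\rho)\right]+o(d)=(1+\eta)\kappa+o(d).$$

Its variance is at most $2k\ln^2(1/\rho)+o(d)=o(\kappa^2)$.

Let $\widetilde W(\mathbf w)=W(\mathbf w)$ if $\mathbf w$ is good and $W(\mathbf w)\le e^{(1+2\eta)\kappa}$, and let $\widetilde W(\mathbf w)=0$ otherwise. By Chebyshev's inequality and the choice of $\kappa$,

$$\mathbb E\widetilde W(\mathbf w)=1-o(1),\qquad\widetilde W\le\theta^{(1-\eta)d}.\tag{7}$$

We now bound the second moment. For $q=\mathbf w^{\rm T}\mathbf w'$,

$$\mathbb EW(\mathbf w)W(\mathbf w')=\prod_i\left(1+\lambda_i^2\psi_i(q)\right),\qquad\psi_i(q)=\sum_{j\ge2}\hat h_i(j)^2q^j,$$

where the $\hat h_i(j)$ are the Hermite coefficients of $h_i$. The terms $j=0,1$ vanish by the choice of $a_i$ and $b_i$.

Put $q_1=1-\theta^{\eta-2}$. If two standard normal variables with correlation $q_1$ both exceed $\theta_i$, their sum exceeds $2\theta_i$. By (3), this has probability

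$$Q\left(\theta_i\sqrt{2/(1+q_1)}\right)\le p_ie^{-\theta^\eta/4}.$$

The quantity $\sum_j\hat h(j)^2q_1^j$ is a squared norm of $h$, bounded by $\mathbb Eh(\gamma)^2$. Applying the triangle inequality to the two terms of $h_i$ gives

$$\psi_i(q_1)\le2p_ie^{-\theta^\eta/4}+2(a_i+b_i)^2.$$

Hence $\sum\lambda_i^2\psi_i(q_1)=o(d)$. For $|q|\le q_1$ we have $|\psi_i(q)|\le(q/q_1)^2\psi_i(q_1)$, and so

$$\mathbb E\widetilde W(\mathbf w)\widetilde W(\mathbf w')\le e^{o(d)q^2}.$$

For $|q|>q_1$, the same expectation is at most $\theta^{(1-\eta)d}$ by (7).

Let $\sigma$ be the uniform probability on the sphere. Under $\sigma\otimes\sigma$, the density of $q$ is at most $\sqrt d\,(1-q^2)^{(d-4)/2}$. Splitting at $|q|=q_1$, we obtain

$$\mathbb E\iint(1+dq^2)\,\widetilde W(\mathbf w)\widetilde W(\mathbf w')\,d\sigma\,d\sigma\le C+Cd^{3/2}(2\theta^{\eta-2})^{(d-4)/2}\theta^{(1-\eta)d}=C+o(1).$$

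By (7) and the Paley–Zygmund inequality, $\int\widetilde W\,d\sigma\ge1/2$ with probability at least $c$. By Markov's inequality, the integral weighted by $q^2$ is at most $C/d$ outside an event of probability $c/2$. Normalizing $\widetilde W\,d\sigma$ gives a measure $\pi$ satisfying (5).

*2. Reducing the probability of failure.* Add a further index set $O$, with independent Gaussian vectors and with real thresholds satisfying

$$\sum_{O}\mathbb E(\gamma-\theta_i)_+^2\le de^{-\theta^2}.$$

We claim that the following holds with probability at least $1-\exp(-d^{5/4})$.

> (∗) There are a unit vector $\mathbf w$ and a vector $\mathbf v$ with $\|\mathbf v\|^2\le d/L^4$, such that $\mathbf w^{\rm T}\mathbf g_i+v_i\le\theta_i$ on $B'\cup O$, and $\mathbf w^{\rm T}\mathbf g_i+v_i\ge\theta_i+1/L$ for at least $(1-2\eta)k$ indices of $R'$.

Let $G$ be the matrix with rows $\mathbf g_i$. Let $\mathcal G$ be the event that part 1 succeeds and that

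$$\int\sum_O(\mathbf w^{\rm T}\mathbf g_i-\theta_i)_+^2\,d\pi\le2de^{-\theta^2}.$$

The measure $\pi$ does not depend on the rows in $O$, so Markov's inequality gives $\Pr(\mathcal G)\ge c$.

By the Gaussian isoperimetric inequality (Ledoux, 2001), the Frobenius distance from $G$ to $\mathcal G$ is at least $t$ with probability at most $Q(t-C)$. So, with the claimed probability, $G$ is within $2d^{5/8}$ of some $G'\in\mathcal G$.

Let $\pi$ be the measure belonging to $G'$. By (5), the matrix $\int\mathbf w\mathbf w^{\rm T}d\pi$ has Frobenius norm, and hence operator norm, at most $C/\sqrt d$. Therefore

$$\int\|(G-G')\mathbf w\|^2\,d\pi\le Cd^{3/4}.$$

Thus some $\mathbf w$, good for $G'$, satisfies

$$\|(G-G')\mathbf w\|^2+\sum_O(\mathbf w^{\rm T}\mathbf g'_i-\theta_i)_+^2\le Cd^{3/4}+2de^{-\theta^2}\le\frac d{2L^4}.$$

Take $v_i=\mathbf w^{\rm T}(\mathbf g'_i-\mathbf g_i)$, and for $i\in O$ subtract $(\mathbf w^{\rm T}\mathbf g'_i-\theta_i)_+$ from this value. This proves (∗).

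*3. Reducing the number of labellings.* Let $p$ range over the integer powers of $1+1/L$ in $[d/(nL),\,dL^3/n]$. There are $O(L\ln L)$ of them. Define $\tau$ and the acute angle $\omega$ by

$$Q(\tau)=p,\qquad\sin\omega=4\theta/\tau.$$

Then $\tau^2\sim2L$ and $\omega\to0$. For a unit vector $\mathbf u\in\mathbb R^d$, write $\mathbf x_i=\xi_i\mathbf u+\mathbf g_i$ with $\mathbf g_i\in\mathbf u^\perp$, and put

$$\theta_i=\frac{\tau-\xi_i\cos\omega}{\sin\omega},\qquad I=\{i:\theta\le\theta_i\le8\theta\}.$$

Note that $\theta_i$ is an affine function of $\mathbf x_i$. For fixed $\mathbf u$, the $\mathbf g_i$ are independent of the $\theta_i$, and $\mathbb EQ(\theta_i)=p$. We need two estimates:

$$\Pr(i\in I)\le pe^{33\theta^2},\qquad\mathbb E\left[(\gamma-\theta_i+1)_+^2\,1_{\{i\notin I\}}\right]\le pe^{-2\theta^2}.\tag{8}$$

If $i\in I$, then $\xi_i\ge\tau-32\theta^2/\tau$, and (3) gives the first estimate. For the second there are two cases.

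- The event $\theta_i<\theta$ is the event $\xi_i>\xi_0$, where $\xi_0=(\tau-4\theta^2/\tau)/\cos\omega$. We have $\xi_0^2\ge(\tau^2-8\theta^2)(1+16\theta^2/\tau^2)\ge\tau^2+6\theta^2$, so its probability is at most $pe^{-3\theta^2}$. On this event, $\gamma-\theta_i+1\le\gamma+\tau(\xi_i-\xi_0)$. By (3), the right side has conditional second moment at most $C$.
- If $\theta_i>8\theta$, the expectation over $\gamma$ is at most $e^{-(\theta_i-1)^2/2}\le e^{\theta^2-4\theta\theta_i}$. Since $4\theta\theta_i=\tau^2-\tau\xi_i\cos\omega$, the last expression has mean $e^{-\tau^2/2-7\theta^2}\le C\tau pe^{-7\theta^2}$.

This proves (8). Call $\mathbf u$ *regular* if the following hold for every $p$:

(i) $|I|\le de^{34\theta^2}$;

(ii) $\sum_{i\notin I}\mathbb E_\gamma(\gamma-\theta_i+1)_+^2\le de^{-\theta^2}$;

(iii) for each of the at most $n^2$ possible values of $\rho$, and all disjoint $R',B'\subseteq I$ satisfying (4), statement (∗) holds in $\mathbf u^\perp$, with $O$ the complement of $I$.

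Since $np\le dL^3$, Markov's inequality and (8) show that (i) or (ii) fails, for a given $p$, with probability at most $2L^3e^{-\theta^2}$. Conditionally on values $\xi_i$ satisfying both, we have $|I|\le d^{1+o(1)}$. By part 2, (iii) then fails with probability at most

$$n^2\,3^{|I|}\exp(-d^{5/4})\le e^{-d}.$$

So each fixed $\mathbf u$ is regular with probability $1-o(1)$. By Fubini's theorem and Markov's inequality, with probability tending to one, at least half of the sphere consists of regular vectors.

*4. Choosing the direction.* With probability tending to one we also have

$$\big|\,\|\mathbf x_i\|^2-d\,\big|\le d^{2/3},\qquad|\mathbf x_i^{\rm T}\mathbf x_j|\le d^{2/3}\quad(i\ne j),$$

by the standard tail bounds and $n\le d^\beta$. Fix patterns with these properties and that of part 3, and let $\mathbf u$ be uniform on the sphere.

The projection of $\sqrt d\,\mathbf u$ on a plane has density $\frac{d-2}{2\pi d}(1-\|\mathbf z\|^2/d)^{(d-4)/2}$. Since $\tau^2=O(\ln d)$, the density of $(\xi_i,\xi_j)$ on $[-3\tau,3\tau]^2$ is $1+o(1)$ times the standard Gaussian density. Under both laws, the complement of this square has probability at most $4e^{-4\tau^2}=o(p^2)$. Hence

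$$\mathbb E_{\mathbf u}Q(\theta_i)=(1+o(1))p,\qquad\mathbb E_{\mathbf u}Q(\theta_i)Q(\theta_j)=(1+o(1))p^2\quad(i\neq j).$$

For any set $S$ of patterns, $\sum_SQ(\theta_i)$ therefore has mean $(1+o(1))|S|p$ and variance at most $2|S|p+o(|S|^2p^2)$.

Now let $R\subseteq P$ be given. We have $(1-\eta)/n\le\rho/|R|\le L^2/n$, so we can choose $p$ with $|R|p=(1+o(1))\rho k$. Then $|P\setminus R|\,p\le(1+o(1))(1-\rho)k$. Both $\rho k$ and $(1-\rho)k$ tend to infinity. By Chebyshev's inequality, some regular $\mathbf u$ satisfies

$$\Big|\sum_RQ(\theta_i)-\rho k\Big|\le\frac\eta2\rho k,\qquad\sum_{P\setminus R}Q(\theta_i)\le(1+\eta)(1-\rho)k.$$

By (ii), the indices outside $I$ contribute at most $de^{-\theta^2}=o(\rho k)$ to these sums. So $R'=R\cap I$ and $B'=(P\setminus R)\cap I$ satisfy (4), and (iii) provides $\mathbf w\perp\mathbf u$ and $\mathbf v$ as in (∗).

Extend $\mathbf v$ by zeros. On the event of Proposition 5, there is a $\mathbf z$ with

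$$\max_i|\mathbf z^{\rm T}\mathbf x_i-v_i|\le CL^{-3/2}<\frac1{3L}.$$

The affine function

$$(\mathbf w+\mathbf z)^{\rm T}\mathbf x-\frac{\tau-\mathbf u^{\rm T}\mathbf x\cos\omega}{\sin\omega}-\frac1{2L}$$

is then negative on $P\setminus R$, and positive on at least $(1-2\eta)k$ patterns of $R$. Let $Z$ be the set of patterns of $P$ where it is positive. Lowering the function slightly makes it negative on all of $P\setminus Z$. Finally, $(1-2\eta)^2(1-3\eta)\ge1-7\eta$ gives the stated size. □

**Proof of Theorem 10:**

Apply Theorem 9 with a small parameter $\zeta$ in place of $\eta$. At a given step, let $P$ be the set of remaining patterns, with class sizes $r_1,\dots,r_m$. Let $R$ be the remaining part of the class from which the selection is made. Put

$$\Phi=\sum_jr_j\ln(|P|/r_j).$$

Initially $\Phi=n\operatorname{Ent}(y)$, and always $\Phi\ge0$. The partial derivative of $\Phi$ in $r_j$ is $\ln(|P|/r_j)$, which does not decrease as $r_j$ decreases. So removing $z$ patterns of $R$ lowers $\Phi$ by at least $z\ln(|P|/|R|)\ge0$. There are three kinds of steps.

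1. Suppose $|R|\ge n/L^2$ and $|R|/|P|\le1-\zeta$. By Theorem 9, $\Phi$ decreases by at least $(1-7\zeta)\frac d2\ln L$. There are at most $\operatorname{Ent}(y)\Lambda/(1-7\zeta)$ such steps.
2. Suppose $|R|\ge n/L^2$ and $|R|/|P|>1-\zeta$. By Theorem 9, at least $(1-7\zeta)d\ln L/(4\zeta)$ patterns are removed. There are at most $2\zeta\Lambda/(1-7\zeta)$ such steps.
3. Suppose $|R|<n/L^2$. Proposition 5, applied to an indicator vector, shows that any set of at most $cd/L$ patterns is LS from all the others. So the step exhausts $R$ or removes at least $\lfloor cd/L\rfloor$ patterns. There are at most $m+Cmn/(dL)=o(\Lambda)$ such steps.

Since $\operatorname{Ent}(y)\le\ln m$, the total is at most $(\operatorname{Ent}(y)+\eta)\Lambda$ when $\zeta$ is small enough. □

**Proof of Proposition 11:**

After selecting $\{\mathbf e\}$ and $\{-\mathbf e\}$, the remaining classes are separated by a horizontal plane. As in Proposition 3, the augmented classes are then LS, and this gives three neurons.

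Suppose now that only whole even clusters have been selected. We examine the admissible sets $Z$, using the fact that LS sets have disjoint convex hulls.

- Let $Z\subseteq X$. The segment from $-\mathbf e$ to any cluster point meets the polygon. For small $\varepsilon$, the midpoint of two points in different clusters lies in the convex hull of $Y$. So $Z$ is $\{-\mathbf e\}$ or lies in one cluster.
- Each remaining cluster $C_j$ is admissible. For small $\varepsilon$, the function $\mathbf c_j^{\rm T}\mathbf x/\|\mathbf c_j\|^2+\mathbf e^{\rm T}\mathbf x-1-\varepsilon/2$ is positive on $C_j$ and negative on all other patterns.
- Let $Z\subseteq Y$. The vertices of the polygon in $Z$ are consecutive. If there are at least five, they include $\mathbf v_{j-1},\dots,\mathbf v_{j+2}$ for some odd $j$. For small $\varepsilon$ their convex hull contains $\mathbf c_j/(1+\varepsilon)$, which lies on the segment from $-\mathbf e$ to $C_j$. This is impossible, so $|Z|\le5$.

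The first item also shows that the remaining classes are not LS. Hence the strategy selects the $N/2=(n-2)/9$ even clusters one at a time. □

**Proof of Corollary 12:**

Here $\ln L\sim\ln\ln K$, so $\Lambda\ln2=(2a+o(1))K$. If $a<1/2$, the first assertion follows from Theorem 10, Proposition 3 and $\operatorname{Ent}(y)\le\ln2$.

For the intersection, take a greedy peeling which exhausts the first class before touching the second. The halfspaces of these steps cover the first class and avoid the second. The intersection of their complements computes the dichotomy.

If $a>1/2$, Theorem 7 gives $\log_2\mathbb EN_K\le(\frac12+o(1))Kd\log_2\ln K$. Hence $2^{-n}\mathbb EN_K\to0$. □

**Proof of Corollary 13:**

Let $N'_K$ be the number of labellings computed by trees of size at most $K$ on $2n$ independent patterns. By the annealed entropy bound of Vapnik (1998, Theorem 4.2), with probability at least $1-\delta'$, every such tree which fits the sample has error at most

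$$\frac4n\left(\ln\mathbb EN'_K+\ln\frac4{\delta'}\right).$$

Take $\delta'=2^{-K}\delta$, apply Theorem 7, and sum the probabilities of failure over $K$. □

## References

Achlioptas, D., & Peres, Y. (2004). The threshold for random $k$-SAT is $2^k\log2-O(k)$. *Journal of the American Mathematical Society, 17*, 947–973.

Anthony, M. (2004). Generalization error bounds for threshold decision lists. *Journal of Machine Learning Research, 5*, 189–217.

Baum, E.B. (1988). On the capabilities of multilayer perceptrons. *Journal of Complexity, 4*, 193–215.

Biehl, M., & Opper, M. (1991). Tilinglike learning in the parity machine. *Physical Review A, 44*, 6888–6894.

Brazitikos, S., Giannopoulos, A., Valettas, P., & Vritsiou, B.-H. (2014). *Geometry of isotropic convex bodies*. Providence, RI: American Mathematical Society.

Buhot, A., & Gordon, M.B. (2000a). Storage capacity of a constructive learning algorithm. *Journal of Physics A, 33*, 1713–1727.

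Buhot, A., & Gordon, M.B. (2000b). Storage capacity of the tilinglike learning algorithm. arXiv:cond-mat/0008162.

Cover, T.M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers, 14*, 326–334.

Csikós, M., Mustafa, N.H., & Kupavskii, A. (2019). Tight lower bounds on the VC-dimension of geometric set systems. *Journal of Machine Learning Research, 20 (81)*, 1–8.

Foucart, S., & Rauhut, H. (2013). *A mathematical introduction to compressive sensing*. New York: Birkhäuser.

Garnaev, A.Y., & Gluskin, E.D. (1984). On widths of the Euclidean ball. *Soviet Mathematics Doklady, 30*, 200–204.

Golea, M., & Marchand, M. (1990). A growth algorithm for neural network decision trees. *Europhysics Letters, 12*, 205–210.

Huang, B., & Sellke, M. (2023). A constructive proof of the spherical Parisi formula. arXiv:2311.15495.

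Huang, H., Slomka, B.A., & Werner, E.M. (2019). Ulam floating bodies. *Journal of the London Mathematical Society, 100*, 425–446.

Klartag, B., & Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geometric and Functional Analysis, 35*, 1147–1168.

Ledoux, M. (2001). *The concentration of measure phenomenon*. Providence, RI: American Mathematical Society.

Marchand, M., Golea, M., & Ruján, P. (1990). A convergence theorem for sequential learning in two-layer perceptrons. *Europhysics Letters, 11*, 487–492.

Mitchison, G.J., & Durbin, R.M. (1989). Bounds on the learning capacity of some multi-layer networks. *Biological Cybernetics, 60*, 345–356.

Montanari, A., Zhong, Y., & Zhou, K. (2024). Tractability from overparametrization: the example of the negative perceptron. *Probability Theory and Related Fields, 188*, 805–910.

Paouris, G. (2006). Concentration of mass on convex bodies. *Geometric and Functional Analysis, 16*, 1021–1049.

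Schneider, R., & Weil, W. (2008). *Stochastic and integral geometry*. Berlin: Springer.

Sirat, J.A., & Nadal, J.-P. (1990). Neural trees: a new tool for classification. *Network, 1*, 423–438.

Subag, E. (2024). Free energy landscapes in spherical spin glasses. *Duke Mathematical Journal, 173*, 1291–1357.

Tajine, M., & Elizondo, D. (1998). The recursive deterministic perceptron neural network. *Neural Networks, 11*, 1571–1588.

Vapnik, V.N. (1998). *Statistical learning theory*. New York: Wiley.

West, A.H.L., & Saad, D. (1998). The statistical mechanics of constructive algorithms. *Journal of Physics A, 31*, 8977–9021.
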